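# Bounding Unfairness from Population Statistics with Many Labels: Le Cam Deficiency and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much unfairness can be certified for a predictor when only the distributions of true and predicted labels in each of $n$ regions are known. Sabato and Yom-Tov (2020) found the best possible lower bound $V^*$ for binary labels, and left multiclass classification and regression open. We show that if the true label has no atoms, then $V^*$ equals a weighted Le Cam deficiency, the value of a convex program. For finite label sets, the two quantities can differ. If $n\ge4$ is fixed and each true label has probability at most $\tau$, their largest possible difference is $\tau^{2/(n-2)}$, up to constant and logarithmic factors. For such $n$ and any number of labels, this gives an algorithm that finds $V^*$ within an additive $\epsilon$ in time $\exp(\epsilon^{-(n-2)/2-o(1)})$ times a polynomial in the input size. Under the Exponential Time Hypothesis, for each $n\ge6$, the exponent $(n-2)/2$ cannot be lowered below $(n-5)/2$.

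## 1. Introduction

Suppose that a city values homes for taxation using an undisclosed model. For each district, it publishes the distribution of assessed values. The distribution of market values in each district is also known, but the two cannot be linked home by home. An auditor would like to know whether homes of equal worth are assessed alike in all districts, and if not, how many of them must be treated differently.

Sabato and Yom-Tov (2020) answered this question for binary labels. They measure $\texttt{unfairness}$ by the smallest share of the population that must be set aside so that the rest is treated according to one common baseline. Their procedure minimizes

$$\texttt{disc}_\beta:=\beta\cdot\texttt{unfairness}+(1-\beta)\cdot\texttt{error}$$

over all classifiers that agree with the statistics. For $\beta=1$, the minimum $V^*$ is the strongest claim of unfairness that the statistics support.

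In this work, we ask how far this audit extends when there are many labels, as in the example. We compare $V^*$ to a convex relaxation $\delta\le V^*$, which is a weighted Le Cam deficiency. Let $n$ be the number of regions, and let $D:=\max\{2,n-2\}$. We address three questions:

- *What is the best bound in regression?* If the true label has no atoms, then $V^*=\delta$ (Theorem 3.1).
- *How many labels are needed for the relaxation to be accurate?* For fixed $n$ and finite label sets in which each true label has probability at most $\tau$, the worst-case gap $V^*-\delta$ is $\tau^{2/D}$, up to constant and logarithmic factors (Theorems 4.1 and 5.1).
- *How costly is a near-optimal audit?* For fixed $n$ and arbitrary finite label sets, time $\exp(\epsilon^{-D/2-o(1)})$ times a polynomial suffices for additive error $\epsilon$ (Corollary 4.2). For $n\ge6$, the Exponential Time Hypothesis (ETH) rules out replacing $D/2$ by any number below $(n-5)/2$ (Theorem 5.3).

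**Paper structure.** Section 2 defines $V^*$ and $\delta$. Section 3 treats regression. Section 4 states the main theorem and derives the algorithm, and Section 5 gives the lower bounds. Section 6 discusses what remains open. The two longer proofs are in the appendices.

### Related work

The fairness criterion is equalized odds (Hardt et al., 2016). The measure of Sabato and Yom-Tov (2020) can be viewed as the mixture index of fit (Rudas et al., 1994) for this criterion. The closest work to ours is that of Sabato et al. (2025), who extend the measure to multiclass classifiers. They bound $V^*$ from above by local optimization, and from below using the diagonals of the confusion matrices, and they study the gap experimentally. We are not aware of an earlier approximation guarantee for $V^*$ with an unrestricted number of labels.

The comparison of experiments is due to Blackwell (1953), and deficiency to Le Cam (1964). Weighted deficiency appears, e.g., in van Rooyen and Williamson (2014). Lemma 2.1 below is a form of Blackwell's theorem. Theorem 3.1 is a purification argument in the manner of Dvoretzky et al. (1951), and Theorem 4.1 is its quantitative counterpart.

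The usual exponent for discretizing an experiment with $n$ hypotheses is $2/(n-1)$. It is optimal for channel quantization (Tal, 2017; Kartowsky and Tal, 2017), and it corresponds to the bound in a quantitative Blackwell theorem of Ercan (2026). It also matches the metric entropy of convex functions on the simplex (Bronshtein, 1976; Guntuboyina and Sen, 2013). Our problem has one dimension fewer, and showing this is the main step of the proof.

Our rounding is a form of partial coloring (Spencer, 1985) that moves toward a random target, as in Rothvoss (2017). The algorithm separates heavy items from light ones, as is common in scheduling (Hochbaum and Shmoys, 1987). The hardness proof adapts a graph-balancing gadget of Ebenlendr et al. (2014).

## 2. Setting and Notations

Each individual has a region $G\in[n]$, where $n\ge2$, a true label $Y$, and a predicted label $\hat Y$. Labels take values in Borel subsets of $\mathbb R$. The two label sets may differ; they can be made equal by adding labels of probability zero. The available statistics are the measures

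$$u_g:=\mathbb P[Y\in\cdot\,,G=g],\qquad v_g:=\mathbb P[\hat Y\in\cdot\,,G=g].$$

We write $|\cdot|$ for the total mass of a measure, a nonnegative vector, or a family of these. We write $\wedge$ and $\vee$ for the minimum and maximum of measures or vectors.

A *predictor* consistent with the statistics is a family $M=(M_g)$, where $M_g$ has marginals $u_g$ and $v_g$. A *baseline* is a Markov kernel $A$ from true to predicted labels. For a measure $x_g$ on true labels, $x_g\otimes A$ is the resulting joint measure, and $x_gA$ is its second marginal. Define

$$\texttt{unfairness}(M):=1-\sup\{|x| : \exists A\ \forall g,\ x_g\otimes A\le M_g\}.$$

Here $x_g$ is the part of region $g$ that follows the baseline. For finite label sets this is the measure of Sabato and Yom-Tov (2020) and Sabato et al. (2025); in their notation, $x_g(\{y\})=w_g\pi_g^y(1-\eta_g^y)$. Let $V^*$ be its infimum over consistent predictors.

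For any families $u,v$ of $n$ finite measures, define

$$\begin{aligned}\mathrm{pack}(u,v)&:=\sup\{|x| : x\le u,\ xA\le v\text{ for some }A\},\\ \mathrm{match}(u,v)&:=\sup_A|uA\wedge v|.\end{aligned}$$

Since $xA\le uA\wedge v$, we have $\mathrm{pack}\le\mathrm{match}$. For population statistics,

$$V^*=1-\mathrm{pack}(u,v).\tag{1}$$

Indeed, $x_g\otimes A\le M_g$ implies $x_g\le u_g$ and $x_gA\le v_g$. Conversely, given these inequalities, the measures $u_g-x_g$ and $v_g-x_gA$ have equal mass. Adding any coupling of them to $x_g\otimes A$ gives a consistent $M_g$.

The *deficiency* is $\delta:=1-\mathrm{match}(u,v)\le V^*$. It is the smallest total variation error, averaged over regions, with which a single kernel turns the distributions of true labels into those of the predictions. For finite label sets, it is the value of a linear program.

For finite label sets, we also view $u$ as a family of vectors $u^y:=(u_g(\{y\}))_g\in\mathbb R_+^n$, and similarly $v=(v^j)$. Write $x\preceq v$ if some row-stochastic $A$ satisfies $(xA)^j=\sum_yA_{yj}x^y\le v^j$ for all $j$. This relation is transitive, and is preserved by taking unions of families and by rescaling coordinates.

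Let $\Phi$ be the set of minima of finitely many linear forms with nonnegative coefficients. For a function $\phi$, let $\phi[x]:=\sum_y\phi(x^y)$.

**Lemma 2.1.** *For finite families, $x\preceq v$ if and only if $\phi[x]\le\phi[v]$ for all $\phi\in\Phi$.*

*Proof.* Each $\phi\in\Phi$ is monotone, homogeneous and superadditive, which gives one direction. If $x\not\preceq v$, separate $v$ from the polyhedron $\{v':v'\ge xA\text{ for some }A\}$. This gives vectors $\lambda^j\ge0$ with $\sum_j\lambda^j\cdot v^j<\sum_y\min_j\lambda^j\cdot x^y$. Then $\phi(a):=\min_j\lambda^j\cdot a$ has $\phi[v]<\phi[x]$. ∎

If $\psi$ is a maximum of finitely many linear forms with coefficients at most $1$, then $|\cdot|-\psi\in\Phi$. Hence

$$x\preceq v\quad\Longrightarrow\quad|v|-|x|\ge\psi[v]-\psi[x].\tag{2}$$

## 3. The Optimal Bounds for Regression

The relaxation may decide whom to set aside after seeing the prediction, whereas $V^*$ must decide from the true label and the region. An atomless true label has enough randomness to remove this difference.

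**Theorem 3.1.** *If all the measures $u_g$ are atomless, then $\mathrm{pack}(u,v)=\mathrm{match}(u,v)$. In particular, $V^*=\delta$ whenever $Y$ has no atoms.*

*Proof.* Fix $A$ and $\epsilon>0$, and let $\nu:=\sum_gu_g$. Rounding down the densities $du_g/d\nu$ gives a finite partition into cells $C$, and measures $u'_g=\sum_Cc_{g,C}\,\nu|_C\le u_g$ with $|u-u'|\le\epsilon$.

Let $\theta_g\in[0,1]$ be the density of $u'_gA\wedge v_g$ with respect to $u'_gA$. For $S\subseteq[n]$, define a measure on predicted labels by

$$m_{C,S}:=\prod_{g\in S}\theta_g\prod_{g\notin S}(1-\theta_g)\cdot(\nu|_C)A.$$

We have $\sum_S|m_{C,S}|=\nu(C)$. Since $\nu$ is atomless, $C$ can be partitioned into sets $C_S$ with $\nu(C_S)=|m_{C,S}|$. On each $C_S$ of positive measure, let the baseline $A'$ be $m_{C,S}/|m_{C,S}|$. Let $x_g$ be the restriction of $u'_g$ to the sets $C_S$ with $g\in S$. Then

$$x_gA'=\sum_Cc_{g,C}\sum_{S\ni g}m_{C,S}=\theta_g\cdot u'_gA=u'_gA\wedge v_g.$$

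Thus $xA'\le v$ and $|x|\ge|uA\wedge v|-\epsilon$. ∎

The same argument handles $\texttt{disc}_\beta$. Suppose that labels lie in $[0,1]$, and let $\texttt{error}(M):=\sum_g\int\ell\,dM_g$ for a continuous loss $\ell$. Define

$$\mathrm{dist}(M):=1-\sup_A\sum_g|M_g\wedge(u_g\otimes A)|.$$

This function is convex in $M$, and is at most $\texttt{unfairness}(M)$.

**Proposition 3.2.** *In this setting, let $M$ range over consistent predictors and let $\beta\in[0,1]$.*

*(a) If $Y$ has no atoms, then $\inf_M\texttt{disc}_\beta(M)=\inf_M\big(\beta\,\mathrm{dist}(M)+(1-\beta)\,\texttt{error}(M)\big)$.*

*(b) If neither $Y$ nor $\hat Y$ has atoms, then $\sup_M\texttt{disc}_\beta(M)=\beta\big(1-|\bigvee_gu_g|\big)+(1-\beta)\sup_M\texttt{error}(M)$.*

*Proof.* Fix $M$, and partition $[0,1]$ into short intervals $I$. We replace $M$ by a consistent $M'$ with $M'_g(I\times\cdot)=M_g(I\times\cdot)$ for all $g,I$. By uniform continuity of $\ell$, the change in error tends to zero with the length of the intervals.

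(a) Apply Theorem 3.1 to each pair $(u|_I,M(I\times\cdot))$. The $\mathrm{match}$ values of these pairs sum to at least $1-\mathrm{dist}(M)$. Completing near-optimal packings as in Eq. (1) gives an $M'$ whose unfairness exceeds $\mathrm{dist}(M)$ by an arbitrarily small amount.

(b) Every predictor has unfairness at most $1-|\bigvee_gu_g|$: at each true label, use the region of largest density as the baseline.

For the converse, if $u_g(I)>0$, let $F$ be the distribution function of $Y$ and $Q$ the quantile function of $\hat Y$, both conditioned on $Y\in I$ and $G=g$. Let $M'$ predict $f_g(y):=Q((F(y)+s_g)\bmod1)$ there. For independent uniform shifts $s_g$ and any fixed $y$, the values $f_g(y)$ are independent and atomless, hence almost surely distinct. By Fubini's theorem, some choice of shifts makes them distinct for almost every $y$.

If $x_g\otimes A\le M'_g$, then $A(y)$ is the point mass at $f_g(y)$ for $x_g$-almost every $y$. The measures $x_g$ are therefore mutually singular, so $|x|\le|\bigvee_gu_g|$. ∎

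Sabato and Yom-Tov (2020) also ask about upper bounds. By part (b), in atomless regression the best upper bound on unfairness does not depend on the published predictions at all.

## 4. Bounding Unfairness with Finitely Many Labels

We now turn to finite label sets, where a true label cannot be split. Our main theorem bounds the resulting loss, independently of the number of predicted labels. Recall that $D=\max\{2,n-2\}$.

**Theorem 4.1.** *For each $n\ge2$ there is a constant $C_n$ such that the following holds. Let $u,v$ be finite families in $\mathbb R_+^n$, with $|u|\le1$ and $|u^y|\le\tau\le1/2$ for all $y$. Then*

$$\mathrm{match}(u,v)-\mathrm{pack}(u,v)\le\Delta_n(\tau):=C_n\,\tau^{2/D}\log^{n+2}(1/\tau).$$

*In particular, if each true label has probability at most $\tau$, then $\delta\le V^*\le\delta+\Delta_n(\tau)$.*

The proof is in Appendix A, and has three stages:

1. We consider the slope of a concave function between a point and its projection on a coordinate hyperplane. The level sets of this slope are determined by a few concave functions of only $n-2$ variables.
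2. A minimax argument rounds fractional decisions to set a region aside, using only these level sets.
3. We apply this rounding to one region at a time.

The theorem shows that light labels can be handled by a linear program. Heavy labels are few, so they can be handled by enumeration. This gives Alg. 1.

> **Algorithm 1** A near-optimal lower bound on $\texttt{unfairness}$
>
> **Input:** Rational statistics $u,v$ on finite label sets; tolerance $\epsilon\in(0,1/2]$.
>
> 1. Let $\tau\le1/2$ be the largest power of two with $\Delta_n(\tau)\le\epsilon/2$, and let $q:=\lceil2/\epsilon\rceil$.
> 2. Split $u$ into $u_H$, the labels with $|u^y|>\tau$, and the rest, $u_L$.
> 3. For each $x_H$ obtained by multiplying every entry of $u_H$ by a number in $\{0,1/q,\dots,1\}$, maximize $|x_H|+|z|$ over row-stochastic $A$ and $z\ge0$, subject to $z\le u_LA$ and $x_HA+z\le v$.
> 4. Let $Q$ be the largest value found. Return $\max\{0,1-Q-\epsilon/2\}$.

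**Corollary 4.2.** *Alg. 1 returns a value in $[V^*-\epsilon,V^*]$. For fixed $n$, its running time is $\exp(\epsilon^{-D/2}\,\mathrm{polylog}(1/\epsilon))$ times a polynomial in the input size.*

*Proof.* Take an optimal packing $x,A$, round down its heavy entries, and set $z=x_LA$. This shows that $Q\ge\mathrm{pack}(u,v)-\epsilon/2$.

Conversely, the solution attaining $Q$ has $\mathrm{match}(u_L,z)\ge|z|$. Theorem 4.1 gives $x_L\le u_L$ with $x_L\preceq z$ and $|x_L|\ge|z|-\epsilon/2$. Together with $x_H$, this shows that $\mathrm{pack}(u,v)\ge Q-\epsilon/2$. The first claim now follows from Eq. (1).

The algorithm solves at most $(q+1)^{n/\tau}$ linear programs, and $1/\tau\le\epsilon^{-D/2}\,\mathrm{polylog}(1/\epsilon)$. ∎

## 5. Tightness

We show that the exponent in Theorem 4.1 is optimal, and that under ETH the exponent in Corollary 4.2 is within $3/2$ of optimal. We sometimes give unnormalized families $u,v$ with equal vector sums. Dividing by $|u|$ turns them into population statistics.

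### 5.1. Tightness of the Rate

**Theorem 5.1.** *For each $n\ge2$ there is $c_n>0$ such that for every $\tau\in(0,1/2]$, some statistics with $n$ regions and finite label sets have all true-label probabilities at most $\tau$, and $V^*-\delta\ge c_n\tau^{2/D}$.*

*Proof.* First let $n\ge4$ and $d:=n-2$. For an integer $m\ge2$, take $k=m^d$ true labels, indexed by $z\in\{0,\frac1m,\dots,\frac{m-1}m\}^d$, with $u^z:=(4,z,1)$. The predicted labels are $\frac12(4,z,1)$ and $\frac12(4,z,0)$ for each $z$, and one more label $(0,0,k/2)$. Splitting each $u^z$ equally between its two predicted labels shows that $|v|-\mathrm{match}(u,v)\le k/2$.

Now let $x\le u$ with $x\preceq v$, and let $\theta_z\in[0,1]$ be the last coordinate of $x^z$. For $(s,\zeta,t)\in\mathbb R_+\times\mathbb R_+^d\times\mathbb R_+$, let $\psi(s,\zeta,t)$ be the maximum of $t$ and all the forms

$$\frac{s+|\zeta|}2+\frac1{4d}\Big(2z\cdot\zeta-\|z\|_2^2\,\frac s4\pm\frac1{m^2}\Big(t-\theta_z\frac s4\Big)\Big).$$

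All coefficients are at most $1$, and those of $s$ and $\zeta$ are nonnegative.

Let $B_z:=2+|z|/2+\|z\|_2^2/(4d)$. At the point $(4,z,t)$, the forms indexed by $z'$ equal

$$B_z+\frac1{4d}\Big(-\|z-z'\|_2^2\pm\frac{t-\theta_{z'}}{m^2}\Big).$$

For $t\in[0,1]$ and $z'\ne z$, this is at most $B_z$. Hence

$$\psi(4,z,t)=B_z+\frac{|t-\theta_z|}{4dm^2}\qquad(t\in[0,1]).$$

It follows that $\psi(x^z)\le\psi(4,z,\theta_z)=B_z$, while $\psi[v]=k/2+\sum_z\big(B_z+1/(8dm^2)\big)$. By Eq. (2), $|v|-|x|\ge k/2+k/(8dm^2)$.

Since $5k\le|u|\le(n+3)k$, after normalization

$$V^*-\delta\ge\frac1{8d(n+3)m^2},$$

and each true label has probability at most $n/k$. Take $m=\lceil(n/\tau)^{1/d}\rceil$.

For $n=2$, let $k$ be the smallest odd integer with $k\ge1/\tau$. Take $k$ true labels equal to $(2,1)$, and predicted labels $(k,k/2)$, $(k,0)$ and $(0,k/2)$. Then $\mathrm{match}(u,v)\ge5k/2$. In a packing, suppose that exactly $a$ vectors $x^y$ have two positive coordinates. These must be sent to the first predicted label, so

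$$|x|\le\min\{3a,3k/2\}+2(k-a)\le5k/2-1/2,$$

because $k$ is odd. Thus $V^*-\delta\ge1/(6k)\ge\tau/12$.

For $n=3$, divide one region of this example into two identical halves. This changes neither $V^*$ nor $\delta$, since for a fixed $A$ both problems separate over regions and scale with their mass. ∎

Theorem 5.1 fixes $n$. When $n$ grows, the gap can be close to $1$ even with exponentially many equally likely true labels.

**Proposition 5.2.** *Let $\epsilon\in(0,1)$ and $1\le k\le\epsilon e^{\epsilon^2n-1}$. There are statistics with $n$ regions of equal weight, $k$ equally likely true labels and $2^n$ predicted labels, such that $\delta\le\epsilon$ and $V^*\ge1-\epsilon$.*

*Proof.* Let $u_g^y:=1/(nk)$. Let $P$ be the law of a set $S\subseteq[n]$ that contains each region independently with probability $1-\epsilon$. Set $v_g^S:=P(S)\mathbf 1_{g\in S}/((1-\epsilon)n)$. The baseline that always draws from $P$ shows that $\delta\le\epsilon$.

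In a packing, a vector $x^y$ with support $T$ can be sent only to labels $S\supseteq T$. Each of its entries is therefore at most $(1-\epsilon)^{|T|-1}/n$. If $|T|>\epsilon n$, this gives $|x^y|\le e^{1-\epsilon^2n}\le\epsilon/k$. Otherwise, $|x^y|\le|T|/(nk)\le\epsilon/k$. Thus $|x|\le\epsilon$. ∎

### 5.2. Tightness of the Running Time

The examples above limit the relaxation $\delta$. The next result applies to every algorithm.

**Theorem 5.3.** *Fix $n\ge6$ and $0<c<(n-5)/2$. Under ETH, no deterministic algorithm, given $\epsilon$ and rational statistics with $n$ regions and finite label sets, finds $V^*$ within an additive $\epsilon$ in time $\exp(O(\epsilon^{-c}))$ times a polynomial in the input size.*

The proof is in Appendix B. True labels represent the edges of a graph, and predicted labels represent its nodes. A packing must assign each edge to one endpoint. We place a graph of size $N$ in $\mathbb R_+^n$ so that each unit of imbalance in this assignment loses mass $\Omega(N^{-2/(n-5)})$.

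## 6. Discussion

For a fixed number of regions, the optimal audit becomes a convex problem as the true labels become finer, and we have found the exponent at which this happens. The convergence is fast for two to four regions. For an attribute with dozens of values, our examples show that it can be very slow. The deficiency remains a valid lower bound on unfairness in all cases.

Our results assume exact statistics, and those for finite label sets concern $\beta=1$ and additive error. We do not know which logarithmic factors in Theorem 4.1 are necessary. Under ETH, the optimal running-time exponent for $n\ge6$ lies between $(n-5)/2$ and $(n-2)/2$, and its exact value remains open.

## Appendix A. Proof of Theorem 4.1

Throughout, $C$ denotes constants that depend only on $n$. We use Bronshtein's theorem (see Guntuboyina and Sen, 2013, Theorem 3.2). It states that the concave functions on a fixed box in $\mathbb R^D$, with a fixed bound on their absolute values and Lipschitz constants, have an $\epsilon$-net in the supremum norm of size $\exp(O(\epsilon^{-D/2}))$. The same bound applies to functions of fewer variables.

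For the first two lemmas, fix vectors $b^1,\dots,b^K\in[1,2]^{d+2}$, where $0\le d\le n-2$. Let $\omega_y$ be the last coordinate of $b^y$, and let $\bar b^y$ be $b^y$ with this coordinate set to zero. Let $\Phi_1:=\{\phi\in\Phi:\phi(\mathbf 1)\le1\}$, which is a convex set. For $\phi\in\Phi_1$, define the slope

$$s_\phi(y):=\frac{\phi(b^y)-\phi(\bar b^y)}{\omega_y}\in[0,2].$$

By homogeneity, $\phi$ is in effect a function of $d+1$ variables. We show that $d$ variables suffice to describe the level sets of $s_\phi$.

**Lemma A.1.** *For each $\epsilon\in(0,1/2]$ there is a set $B_\epsilon\subseteq\{-1,1\}^K$, with $\log|B_\epsilon|\le C\epsilon^{-D/2}\log(1/\epsilon)$, that has the following property. For all $\phi\in\Phi_1$ and $c\in[-2,2]$, some $p\in B_\epsilon$ satisfies $p_y=\mathrm{sign}(s_\phi(y)-c)$ whenever $|s_\phi(y)-c|\ge\epsilon$.*

*Proof.* Write $b^y$ as a multiple of $(1,z_y,t_y)$, where $(z_y,t_y)\in[\frac12,2]^{d+1}$. Write

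$$\phi(1,z,t)=\min_j\big(a_j(z)+q_jt\big),$$

where $q_j\ge0$ and $a_j$ is affine with nonnegative coefficients. Let $\phi_0:=\min_ja_j$ and $r_j:=c-q_j\le2$. Then

$$t_y\big(s_\phi(y)-c\big)=\min_jh_j(y),\qquad h_j(y):=a_j(z_y)-\phi_0(z_y)-r_jt_y.$$

For each $\kappa\in\{\epsilon,2\epsilon,4\epsilon,\dots\}\cap(0,2]$, let $J_\kappa:=\{j:\kappa\le r_j<2\kappa\}$, and define

$$\chi_\kappa:=\min\Big\{7,\ \min_{j\in J_\kappa}\Big(\frac\kappa{r_j}a_j+\Big(1-\frac\kappa{r_j}\Big)\phi_0\Big)\Big\}.$$

The functions $\phi_0$ and $\chi_\kappa$ are concave, nonnegative and nondecreasing on $\mathbb R_+^d$. On $[\frac12,2]^d$ they are at most $2$ and $7$, respectively. By concavity, they are therefore $14$-Lipschitz in each coordinate on this box.

Define $H_\kappa(y):=\chi_\kappa(z_y)-\phi_0(z_y)-\kappa t_y$. Then

$$H_\kappa(y)=\min\Big\{7-\phi_0(z_y)-\kappa t_y,\ \min_{j\in J_\kappa}\frac\kappa{r_j}h_j(y)\Big\}.$$

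The first term is at least $1$, and $\kappa/r_j\in(\frac12,1]$. There are two cases.

- If $s_\phi(y)-c\ge\epsilon$, then every $h_j(y)\ge\epsilon/2$. Hence $H_\kappa(y)\ge\epsilon/4$ for all $\kappa$.
- If $s_\phi(y)-c\le-\epsilon$, then some $j$ has $h_j(y)\le-\epsilon t_y$. Since $a_j\ge\phi_0$, this forces $r_j\ge\epsilon$. Hence $j$ lies in some $J_\kappa$, and $H_\kappa(y)\le-\epsilon/4$.

In both cases, $\min_\kappa H_\kappa(y)$ has the required sign. This remains true when $\phi_0$ and the functions $\chi_\kappa$ are replaced by nearest elements of an $(\epsilon/10)$-net. The resulting sign vector is determined by $O(\log(1/\epsilon))$ net elements, so Bronshtein's theorem gives the bound. ∎

For $e\in\mathbb R^K$, define

$$N(e):=\sup_{\phi\in\Phi_1,\ |c|\le1}\ \sum_y\omega_ye_y\big(s_\phi(y)-c\big).$$

This function is subadditive, and $|\sum_y\omega_ye_y|\le N(e)\le3\sum_y\omega_y|e_y|$.

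**Lemma A.2.** *For every $\mu\in[0,1]^K$ there is $\sigma\in\{0,1\}^K$ with*

$$N(\sigma-\mu)\le E_K:=\lceil CK^{1-2/D}\log^2(2K)\rceil.$$

*Proof.* Let $R=R(\mu):=\sum_y\omega_y\mu_y(1-\mu_y)\le K$. Choose a large constant $C_1$, and then a large constant $R_0$. Suppose that $R\ge R_0$, and let $\epsilon:=(C_1\log R/R)^{2/D}\le1$. We will find $\mu'\in[0,1]^K$ with

$$R(\mu')\le R/2,\qquad N(\mu'-\mu)\le\epsilon R/2.\tag{3}$$

*Choosing a target.* Draw independent $\xi_y\sim\mathrm{Bernoulli}(\mu_y)$. For a fixed sign vector $p$, the terms $\omega_y(\xi_y-\mu_y)p_y$ are centered, are bounded by $2$, and have total variance at most $2R$. By Bernstein's inequality, their sum exceeds $R/4$ with probability at most $e^{-R/70}$.

For large $C_1$, Lemma A.1 gives $\log|B_{\epsilon/40}|\le R/140$. Also, $\mathbb E\sum_y\omega_y|\xi_y-\mu_y|=2R$. By a union bound and Markov's inequality, we can fix $\xi\in\{0,1\}^K$ such that

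$$\max_{p\in B_{\epsilon/40}}\sum_y\omega_y(\xi_y-\mu_y)p_y\le\frac R4,\qquad\sum_y\omega_y|\xi_y-\mu_y|\le4R.$$

*Handling one function.* Let $f_y:=(s_\phi(y)-c)/\epsilon$, where $\phi\in\Phi_1$ and $|c|\le1$. Let $\bar f_y$ be $f_y$ clipped to $[-1,1]$. Then $\bar f_y=\mathbb E\,\mathrm{sign}(f_y-\theta)$, for $\theta$ uniform on $[-1,1]$.

For each $\theta$, some $p\in B_{\epsilon/40}$ agrees with these signs except where $|f_y-\theta|<1/40$. For each $y$, this exception has probability at most $1/40$. Averaging over $\theta$ gives

$$\sum_y\omega_y(\xi_y-\mu_y)\bar f_y\le\frac R4+\frac{2\cdot4R}{40}\le\frac R2.$$

Now define

$$L(\mu',f):=\sum_y\omega_y\big(|\mu'_y-\xi_y|+(\mu'_y-\mu_y)f_y\big).$$

Given $f$, take $\mu'_y=0$ if $f_y>1$, take $\mu'_y=1$ if $f_y<-1$, and take $\mu'_y=\xi_y$ otherwise. In each case, the expression in parentheses is at most $(\xi_y-\mu_y)\bar f_y$. Thus $\min_{\mu'}L(\mu',f)\le R/2$ for every $f$.

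*Handling all functions.* The function $L$ is continuous and convex in $\mu'\in[0,1]^K$, and affine in $f$, which ranges over a bounded convex set. By the minimax theorem, a single $\mu'$ satisfies

$$\sum_y\omega_y|\mu'_y-\xi_y|+N(\mu'-\mu)/\epsilon\le R/2.$$

Both terms are nonnegative, and $\mu'_y(1-\mu'_y)\le|\mu'_y-\xi_y|$. This proves Eq. (3).

Repeat this step until $R<R_0$. There are at most $\log_2(2K)$ steps, and each costs at most $CK^{1-2/D}\log(2K)$ in $N$. Finally, round each coordinate to the nearest integer, at a cost of at most $6R_0$. The lemma follows by subadditivity. ∎

We now return to vectors in $\mathbb R_+^n$. Fix a region $g$, and let $\bar u^y$ be $u^y$ with coordinate $g$ set to zero. Given numbers $\mu_y\in[0,1]$, let $\mathrm{split}(u,\mu)$ be the family consisting of all the vectors $\mu_yu^y$ and $(1-\mu_y)\bar u^y$.

**Lemma A.3.** *If $|u|\le1$ and $|u^y|\le\tau\le1/2$ for all $y$, then some $x\le u$ satisfies $x\preceq\mathrm{split}(u,\mu)$ and*

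$$|x|\ge|\mathrm{split}(u,\mu)|-C\tau^{2/D}\log^{n+2}(1/\tau).$$

*Proof.* Discard zero vectors. In each $u^y$, set to zero the entries smaller than $\tau$ times its largest entry. This only decreases the vectors of the split family, and loses mass at most $n\tau$.

Group the labels into blocks according to the vector $\rho$ obtained by rounding each positive entry of $u^y$ down to a power of two. We treat each block separately. If $\rho_g=0$, take $x^y=u^y$. If $\rho_g$ is the only positive entry, take $x^y=\mu_yu^y$. Neither case loses any mass.

For any other block, drop the zero coordinates, divide the others by those of $\rho$, and place coordinate $g$ last. We obtain vectors $b^1,\dots,b^K$ as above. Let $E:=E_K$. We construct $x\le b$ with $x\preceq\mathrm{split}(b,\mu)$, losing at most $6E$ in each coordinate.

If $\sum_y\mu_y\le3E$, take $x^y=(1-\mu_y)\bar b^y$.

Otherwise, take $\sigma$ from Lemma A.2. Let $x^y=b^y$ if $\sigma_y=1$, and $x^y=\bar b^y$ if $\sigma_y=0$. By the definition of $N$ and by scaling $\phi$,

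$$\Big|\sum_y\omega_y(\sigma_y-\mu_y)\Big|\le E,\qquad\phi[x]\le\phi[\mathrm{split}(b,\mu)]+E\,\phi(\mathbf 1)\quad\text{for all }\phi\in\Phi.$$

The first inequality gives $\sum_y\omega_y\sigma_y\ge2E$, so at least $E$ labels have $\sigma_y=1$. Set $x^y=0$ for $E$ of them. Each such change lowers $\phi[x]$ by at least $\phi(\mathbf 1)$. By Lemma 2.1, we now have $x\preceq\mathrm{split}(b,\mu)$. The loss in each coordinate is at most $3E$.

In the original units, the block thus loses mass at most $6E_K|\rho|$. Suppose that the largest entry of $\rho$ is $2^{-i}$. Then $2^{-i}\le\tau$, and $K\le2^i$ because $|u|\le1$. The loss is therefore at most $C2^{-2i/D}(i+1)^2$. For each $i$, there are at most $(\log_2(1/\tau)+3)^n$ blocks. Summing over $i\ge\log_2(1/\tau)$ proves the lemma. ∎

*Proof of Theorem 4.1.* Let $\Delta$ be the loss bound in Lemma A.3. Start with $x=u$ and a matrix $A$ attaining $\mathrm{match}(u,v)$. We process the regions $g=1,\dots,n$ in order. Before step $g$, we maintain that $x\le u$ and that $xA\le v$ in all coordinates below $g$.

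In step $g$, let $z$ be $xA$ with coordinate $g$ truncated at $v_g$. Write $z_g^j=\theta_j(xA)_g^j$ with $\theta_j\in[0,1]$, and let $\mu_y:=\sum_jA_{yj}\theta_j$. Distribute $\mu_yx^y$ over the labels $j$ in proportion to $A_{yj}\theta_j$. Distribute $(1-\mu_y)\bar x^y$ in proportion to $A_{yj}(1-\theta_j)$. The result is exactly $z$, so $\mathrm{split}(x,\mu)\preceq z$, and these two families have equal mass.

By Lemma A.3 and transitivity, there are $x'\le x$ and $A'$ with $x'A'\le z$ and $|x'A'|\ge|z|-\Delta$. Hence $x'A'\le v$ in all coordinates up to $g$, and

$$|x'A'\wedge v|\ge|z\wedge v|-\Delta=|xA\wedge v|-\Delta.$$

Replace $(x,A)$ by $(x',A')$. After $n$ steps, $xA\le v$ and $|x|=|xA\wedge v|\ge\mathrm{match}(u,v)-n\Delta$. ∎

## Appendix B. Proof of Theorem 5.3

Implicit constants may depend on $n$. We use two known results.

- **Gap 3-SAT.** Consider 3-CNF formulas with $N$ clauses, in which each variable occurs $O(1)$ times. Under ETH, satisfiable formulas cannot be distinguished from formulas in which every assignment violates $\Omega(N)$ clauses in time $\exp(O(N^\alpha))$, for any $\alpha<1$. This follows from sparsification (Impagliazzo et al., 2001), the quasi-linear PCP theorem (Dinur, 2007), and occurrence reduction (Papadimitriou and Yannakakis, 1991).
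- **Routing.** Every permutation of $[m]^r$ is a composition of $2r-1$ permutations, each of which alters only one fixed coordinate (Beneš, 1965). These can be found in time polynomial in $m^r$, by repeated bipartite edge coloring.

**Step 1: A balancing problem.** Consider a graph with edge weights $\omega_e$ and node targets $b_p$. An *orientation* assigns each edge to one endpoint. The load $l_p$ of a node is the total weight assigned to it, and the *imbalance* is $\sum_p|l_p-b_p|$.

Given a formula, create a Boolean unknown for each literal, and two slack unknowns for each clause. Require that each pair of opposite literals sums to $1$, and that the literals and slacks of each clause sum to $3$. These equations are solvable exactly when the formula is satisfiable. Build a graph as follows.

- For an unknown $X$ that occurs in $o_X$ equations, create nodes $X^+$ and $X^-$, each with target $o_X$. Join them by an edge of weight $o_X$.
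- For an equation $Q$ with $a$ unknowns and right-hand side $b$, create nodes $Q^+$ and $Q^-$, with targets $b$ and $a-b$.
- For each occurrence of $X$ in $Q$, add edges $X^+Q^+$ and $X^-Q^-$ of weight $1$.

The graph has $\Theta(N)$ nodes, bounded degrees and bounded weights. The weights and the targets both sum to $3\sum_Xo_X$.

A solution gives imbalance zero. If $X=1$, assign $X^+X^-$ to $X^+$, each $X^+Q^+$ to $Q^+$, and each $X^-Q^-$ to $X^-$. If $X=0$, exchange the signs.

Conversely, given an orientation, set $X=1$ exactly when $X^+X^-$ is assigned to $X^+$. If $Q^+$ and its neighbors meet their targets, then $Q$ holds. A clause is satisfied if its equation and those of its variables hold. Since degrees are bounded, a no-instance has imbalance $\Omega(N)$ under every orientation.

These conclusions survive replacing an edge of weight $\omega$ by a path of edges of weight $\omega$, whose inner nodes have target $\omega$. A consistently directed path simulates the edge. If a path instead loads both of its ends or neither, its inner nodes have total imbalance at least $\omega$. Directing it consistently removes this imbalance, and changes the load of one end by $\omega$. The weights and the targets still have equal sums.

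**Step 2: Addresses.** Let $r:=n-5$. Name the nodes by distinct strings in $[m]^r$, where $m=O(N^{1/r})$. Partition the edges into $O(1)$ matchings.

For each matching, apply the routing result to the permutation that exchanges the endpoints of its edges. Each edge $pp'$ of the matching gives a sequence of strings $p=\alpha_0,\alpha_1,\dots,\alpha_{2r-1}=p'$. Replace the edge by a path that has a node for each $\alpha_i$, and an extra node between each two consecutive ones. All inner nodes are new.

Give each node an address in $\{0,\dots,m\}^{r+1}$ and a type:

- The node of $\alpha_i$ has type I and address $(\alpha_i,0)$.
- The node between $\alpha_{i-1}$ and $\alpha_i$ has type II. Its address is obtained from $(\alpha_{i-1},0)$ by exchanging the last coordinate with the one that the $i$-th permutation may alter.

The original nodes form one *layer*. The other nodes are grouped into layers by their matching and their position on the path. There are $O(1)$ layers. Nodes in one layer have the same type and the same address support. Their addresses are distinct, because each routing step is a permutation. Adjacent nodes have different types, and their addresses agree wherever both are nonzero.

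**Step 3: Vectors.** Assign to the layers distinct unit vectors in $(0.6,0.8)^2$, and let $\eta>0$ be a sufficiently small rational constant. For a node $p$, let $z_p$ be $\eta/m$ times its address. Let $t_p$ be $\sqrt{1-\|z_p\|_2^2}$ times the vector of its layer. Define a unit vector in $\mathbb R^{r+1}\times\mathbb R^2\times\mathbb R^2=\mathbb R^n$ by

$$a^p:=(z_p,t_p,0)\ \text{ for type I},\qquad a^p:=(z_p,0,t_p)\ \text{ for type II}.$$

Call the two coordinates that hold $t_p$ the *private pair* of $p$.

For an edge $e=pp'$, let $a^e:=a^p\vee a^{p'}$. This vector agrees with $a^p$ on the support of $a^p$, and likewise for $p'$. Let $q$ be a third node, say of the same type as $p$. If $q$ is in the layer of $p$, then

$$a^q\cdot a^e=a^q\cdot a^p=1-\tfrac12\|a^q-a^p\|_2^2\le1-\frac{\eta^2}{2m^2}.$$

Otherwise, $a^q\cdot a^e$ is at most $(r+1)\eta^2$ plus the inner product of two distinct layer vectors. The same bound then holds if $\eta$ is small.

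Let $\lambda:=\eta^2/(8m^2)$. Round the private coordinates to rationals with $O(\log m)$ bits, and set $c^q:=a^q/\|a^q\|_2^2$. With sufficiently fine rounding, all entries of $a^q$ and $c^q$ are at most $0.9$, and

$$c^q\cdot a^e=1\ \text{ if }q\in e,\qquad c^q\cdot a^e\le1-2\lambda\ \text{ if }q\notin e.\tag{4}$$

**Step 4: The statistics.** The true labels are the edges, with $u^e:=\omega_ea^e$. Each node gives a predicted label $v^p:=b_pa^p$. Let $h:=\sum_eu^e-\sum_pv^p$.

An orientation of imbalance zero implies $h\ge0$, so the reduction rejects if this fails. Otherwise, for each region $g$, add a predicted label with mass $h_g$ in region $g$ and zero elsewhere. Now $u$ and $v$ have equal vector sums, and $|u|=\Theta(N)$.

If an orientation has imbalance zero, let $x^e:=\omega_ea^p$, where $p$ is the endpoint that receives $e$, and send $x^e$ to $p$. This is a packing with $|v|-|x|=|h|$. Thus $V^*\le|h|/|u|$.

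Conversely, let $x\le u$ with $x\preceq v$. Every predicted label vanishes on at least one of the two private pairs, so the same holds for every $x^e$. Assign $e=pp'$ to an endpoint $p$ such that $x^e$ vanishes on the private pair of $p'$. Let $l_q$ be the resulting loads, and let $\sigma_q:=\mathrm{sign}(b_q-l_q)$. Define

$$\psi(a):=\max\Big\{\max_ga_g,\ \max_q\,(1+\lambda\sigma_q)\,c^q\cdot a\Big\}.$$

All coefficients are at most $1$, since $\lambda\le0.1$.

Consider an edge $e$ assigned to $p$. We have $c^p\cdot x^e\le\omega_e$. For $q\ne p$, we have $c^q\cdot x^e\le(1-2\lambda)\omega_e$. This follows from Eq. (4) if $q\ne p'$; for $q=p'$, only the address coordinates contribute, and they give $O(\eta^2)\omega_e$. Also, each entry of $x^e$ is at most $0.9\,\omega_e\le(1-\lambda)\omega_e$. Since $(1+\lambda)(1-2\lambda)\le1-\lambda$, we conclude that $\psi(x^e)\le(1+\lambda\sigma_p)\omega_e$. Therefore

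$$\psi[x]\le\sum_p(1+\lambda\sigma_p)l_p,\qquad\psi[v]\ge|h|+\sum_p(1+\lambda\sigma_p)b_p.$$

Since $\sum_pl_p=\sum_pb_p$, Eq. (2) gives

$$|v|-|x|\ge|h|+\lambda\sum_p|b_p-l_p|.$$

For a no-instance, it follows that $V^*\ge|h|/|u|+\Omega(\lambda)$, where $\lambda=\Omega(N^{-2/r})$.

Thus, approximating $V^*$ within a sufficiently small $\epsilon=\Theta(N^{-2/r})$ solves Gap 3-SAT. An algorithm as in the theorem would do this in time $\exp(O(N^{2c/r}))$. Since $2c/r<1$, this contradicts ETH. ∎
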